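# Optimal Koopman predictors on an infinite horizon: one division matches every exp-definable decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman predictor encodes the initial state, propagates the code by a finite-dimensional linear system, and decodes the result. We determine the infimal error of such predictors, uniformly over all initial conditions and all positive times, when their dimension is unrestricted. The result holds for every continuous-time semiflow on a compact metric space and every continuous observable. The encoder is arbitrary, and the decoder is any map definable in the real exponential field, a class containing ReLU, sigmoid, tanh and softmax networks. The infimal error equals the accuracy with which all output trajectories can be matched by boundedly many trigonometric pieces with frequencies in one finite set. It is already approached with a continuous encoder, a stable diagonalizable matrix, and a decoder that divides one linear function by another. The statement fails if the decoder may use the arctangent. We also characterize the systems in $\mathbb R^n$ for which the infimal error is zero. For analytic systems with finitely many hyperbolic equilibria and cycles and a strict Lyapunov function, an analytic observable is predicted for all time to accuracy $\varepsilon$ in dimension $O(\log^2(1/\varepsilon))$.

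## 1 Introduction

Koopman methods replace a nonlinear system by a linear one in more variables. Korda and Mezić [10] observed that, away from recurrence, this can be done with great freedom. The eigenvalues are arbitrary, and the eigenfunctions can be prescribed at will on a set that trajectories cross only once. They proved a density theorem for these eigenfunctions on the region swept out in finite time, and they selected the boundary values by convex optimization. They kept the decoder linear in order to preserve convexity, and they left recurrent dynamics for future work.

Much current practice uses a neural network as the decoder [15, 18], while the theory mostly concerns *exact* linearization. Liu, Ozay and Sontag [14] showed that a system with precompact trajectories and several, but countably many, omega-limit sets in a path-connected domain has no continuous injective linearizing encoder. Discontinuous ones may exist. Kvalheim and Arathoon [12] characterized the flows on compact sets and on basins of attraction that embed in a linear flow, and Kvalheim and Sontag [13] studied autoencoders with nonlinear latent dynamics. Page and Kerswell [19] found that different parts of a connecting orbit need different Koopman expansions, and Fathi et al. [9] switch between regimes by re-encoding. These works leave two basic questions open. How accurate can a linear predictor be over unbounded time, if exactness is not required? And what does a nonlinear decoder contribute?

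In this work we answer both questions for autonomous continuous-time systems on compact spaces, with the error measured in the supremum norm. We allow any encoder and any decoder definable in the real exponential field. Our main result, Theorem 2, gives a formula for the infimal error in terms of the output trajectories alone. It also shows that a *single division* achieves everything these decoders can achieve, and that continuity of the encoder costs nothing. No hyperbolicity, smoothness or absence of recurrence is assumed. The comparison concerns accuracy only: the predictor with one division may have a much larger dimension than the one it replaces.

The proof has two halves. The constructive half uses the freedom exploited in [10]. Widely spaced real parts of the eigenvalues make successive blocks of the linear system dominate one another, and the boundary values determine when each block takes over. The converse half shows that no definable decoder can produce anything else. It combines o-minimality with Ax's method in functional transcendence.

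Two consequences follow. For a system in $\mathbb R^n$, the state is predictable to every accuracy exactly when the motion on the limit set is equicontinuous and trajectories follow that motion with boundedly many interruptions (Theorem 3). For hyperbolic systems with a strict Lyapunov function, we obtain bounds on the dimension that involve no horizon and whose exponents do not depend on $n$ (Theorem 4). These bounds apply to the unforced dynamics of both examples in [10], where the error of linear decoders stays bounded away from zero.

**Notation.** The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|_\infty$. A *frequency set* is a finite set $\Omega=-\Omega\subset\mathbb R$ containing $0$. The space of trigonometric polynomials $\mathbb R\to\mathbb R^{n_h}$ with frequencies in $\Omega$ is $\mathcal T(\Omega)$; its dimension is $n_h\#\Omega$. Each such polynomial is a uniform limit of arbitrarily late translates of itself, so its supremum on a half-line equals its supremum on $\mathbb R$. The torus $\mathbb T^d$ is written additively and embedded in $\mathbb R^{2d}$ as a product of unit circles.

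## 2 Linear predictors with nonlinear decoders

Let $(S_t)_{t\ge0}$ be a jointly continuous semiflow on a compact metric space $X$. The main example is $\dot x=f(x)$ on a compact forward-invariant set. Fix a continuous observable $h:X\to\mathbb R^{n_h}$ and write $y_x(t)=h(S_tx)$. These outputs share the modulus of continuity
$$
\mu(\delta)=\sup_{x\in X,\ 0\le s\le\delta}|h(S_sx)-h(x)|,
$$
which tends to zero with $\delta$.

A *predictor of order* $N$ consists of a matrix $A\in\mathbb R^{N\times N}$, an encoder $\phi:X\to\mathbb R^N$ and a decoder $D:\mathbb R^N\to\mathbb R^{n_h}$:
$$
\dot z=Az,\qquad z(0)=\phi(x),\qquad \hat y=D(z).
$$
Its *error* is
$$
\sup_{x\in X}\ \sup_{t\ge0}\ \big|y_x(t)-D(e^{At}\phi(x))\big|. \tag{1}
$$

**Eigenfunctions.** If $A$ is diagonalizable, the coordinates of $z(t)$ in an eigenbasis are $e^{\lambda_it}g_i(x)$. For $x$ in a non-recurrent set, these are the values at $S_tx$ of the eigenfunctions constructed in [10] from the boundary functions $g_i$. We prescribe the $g_i$ on all of $X$. For a differential equation, this is the same construction applied to the system augmented by a clock, for which $X\times\{0\}$ is always non-recurrent. We do not require $\phi\circ S_t=e^{At}\phi$.

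**Decoders.** Some restriction on $D$ is necessary, since otherwise the latent state could store $(x,t)$ and the decoder could solve the differential equation.

We call a set or map *definable* if it is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This includes every map built from finitely many arithmetic operations, exponentials, logarithms, roots and case distinctions. In particular, it includes feedforward networks with ReLU, sigmoid, tanh, softplus, softmax and normalization layers.

A *definable predictor* has a definable decoder and an arbitrary, possibly discontinuous, encoder. Constant latent coordinates let the network weights depend on $x$, and a Jordan block lets the decoder depend on $t$. The matrix $A$ is the same for all $x$.

A *fractional predictor* has a continuous encoder, a matrix $A$ diagonalizable over $\mathbb C$, and the decoder
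$$
D(z)=\frac{Cz}{c^\top z},\qquad\text{where } c^\top e^{At}\phi(x)>0\ \text{ for all }x\in X,\ t\ge 0 .
$$
Setting $D=0$ on $\{c^\top z\le0\}$ makes it a definable predictor.

**Schedules.** A list $(\Omega_1,\dots,\Omega_K)$ of frequency sets is a *schedule of accuracy* $\varepsilon>0$ if, for every $x\in X$, there are times $0=s_0\le s_1\le\dots\le s_K=\infty$ in $[0,\infty]$ and *templates* $q_k\in\mathcal T(\Omega_k)$ such that
$$
|y_x(t)-q_k(t)|\le\varepsilon\qquad\text{for } t\in[s_{k-1},s_k),\quad k=1,\dots,K. \tag{2}
$$
Empty pieces are allowed, and the times and templates may depend on $x$ in any way. Define
$$
\varepsilon_*(h)=\inf\{\varepsilon>0:\ \text{there is a schedule of accuracy }\varepsilon\}.
$$

**Goals.** We will prove that $\varepsilon_*(h)$ is the infimum of (1), both over definable and over fractional predictors (Sections 3 and 4). We then determine when it vanishes and estimate the order needed (Section 5).

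## 3 Switching times and boundary functions

This section turns a schedule into a fractional predictor. The difficulty is continuity of the encoder. Switching times can tend to infinity, for example as $x$ approaches the stable manifold of a saddle, and the templates in (2) need not vary continuously.

**Lemma 1.** *The templates of a schedule can be chosen with $\|q_k\|_\infty\le B_0$, where $B_0$ does not depend on $x$.*

**Proof.** Choose $\delta$ with $\mu(\delta)\le\varepsilon$. On pieces of length at most $\delta$, use a constant value of $y_x$. On a longer piece, the template is bounded by $\|h\|_\infty+\varepsilon$. The maximum over an interval of length $\delta$ is a norm on $\mathcal T(\Omega_k)$ equivalent to $\|\cdot\|_\infty$. By translation invariance, the equivalence constant does not depend on the position of the interval. $\square$

**Theorem 1.** *Suppose that $(\Omega_1,\dots,\Omega_K)$ is a schedule of accuracy $\varepsilon$. For every $\eta>0$ there exist*

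1. *a fractional predictor with error at most $\varepsilon+\eta$;*
2. *a fractional predictor with error at most $3\varepsilon+\eta$ and order $\sum_{k=1}^K(1+n_h\#\Omega_k)$.*

*In both cases $A$ can be taken Hurwitz, with the imaginary parts of its eigenvalues in $\bigcup_k\Omega_k$.*

**Proof.** Since $\eta$ is arbitrary, errors $\varepsilon+O(\eta)$ and $3\varepsilon+O(\eta)$ suffice.

For the second claim, let $Q_k$ be the closed ball of radius $B_0$ in $\mathcal T(\Omega_k)$. For the first, replace each ball by the list of singletons in a finite $\eta$-net of it. Since empty pieces are allowed, this only increases $K$ and replaces $\varepsilon$ by $\varepsilon+\eta$. Thus, in both cases, we may assume that (2) holds with $q_k$ in a fixed compact convex set $Q_k$. In the first case every $Q_k$ is a singleton.

**Step 1: continuous switching times.** For $0\le a\le b<\infty$, put
$$
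e_k(x,a,b)=\min_{q\in Q_k}\ \max_{t\in[a,b]}|y_x(t)-q(t)|.
$$
This function is continuous, and nondecreasing in $b$. Set $t_0=0$ and
$$
t_k(x)=\inf\big\{b\in[t_{k-1}(x),\infty):\ e_k(x,t_{k-1}(x),b)-\eta e^{-b}\ge\varepsilon\big\}, \tag{3}
$$
with $\inf\emptyset=\infty$.

We show by induction that $t_k:X\to[0,\infty]$ is continuous. At a point where $t_{k-1}=\infty$, this follows from $t_k\ge t_{k-1}$. At any other point $x$, the left side of the inequality in (3) is strictly increasing in $b$. It is therefore strictly greater than $\varepsilon$ for $b>t_k(x)$, and strictly smaller for $t_{k-1}(x)<b<t_k(x)$. For fixed $b$, these strict inequalities persist near $x$. Together with $t_k\ge t_{k-1}$, they give upper and lower semicontinuity.

Also by induction, $t_k(x)\ge s_k$. Indeed, if $s_{k-1}\le t_{k-1}(x)\le b<s_k$, then (2) gives $e_k(x,t_{k-1}(x),b)\le\varepsilon$, so $b$ does not belong to the set in (3). Hence $t_K=\infty$, and the intervals $I_k(x)=[t_{k-1}(x),t_k(x))$ partition $[0,\infty)$.

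If $I_k(x)$ is nonempty, then (3) and compactness of $Q_k$ give a template $q^*\in Q_k$ with
$$
|y_x-q^*|\le\varepsilon+\eta\quad\text{on } I_k(x). \tag{4}
$$

**Step 2: continuous templates.** On the open set $X_k=\{t_{k-1}<\infty\}$ we construct a continuous map $x\mapsto q_{k,x}\in Q_k$ such that
$$
|y_x-q_{k,x}|\le\varepsilon'\quad\text{on } I_k(x). \tag{5}
$$
If $Q_k$ is a singleton, this is (4), with $\varepsilon'=\varepsilon+\eta$.

Otherwise, choose $T_0$ such that
$$
\|q\|_\infty\le(1+\eta)\max_{[a,a+T_0]}|q|\qquad\text{for all } a\in\mathbb R,\ q\in\mathcal T(\Omega_k).
$$
This is possible by translation invariance and Dini's theorem on the unit sphere of $\mathcal T(\Omega_k)$. The compact interval $J_k(x)=[t_{k-1},\min(t_k,t_{k-1}+T_0)]$ depends continuously on $x\in X_k$. Let $\|\cdot\|_*$ be a Euclidean norm bounded by one on $Q_k$, and let $q_{k,x}$ minimize
$$
\max_{J_k(x)}|y_x-q|+\eta\|q\|_*^2
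$$
over $Q_k$. The objective is jointly continuous and strictly convex in $q$, so the minimizer is unique and continuous in $x$.

If $I_k(x)$ is nonempty, comparison with $q^*$ gives $|y_x-q_{k,x}|\le\varepsilon+2\eta$ on $J_k(x)$. Either $I_k(x)\subset J_k(x)$, or $J_k(x)$ has length $T_0$ and
$$
\|q_{k,x}-q^*\|_\infty\le(1+\eta)(2\varepsilon+3\eta).
$$
In both situations, (5) holds with $\varepsilon'=3\varepsilon+O(\eta)$.

**Step 3: the weights.** Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,\varepsilon']$ and zero on $[\varepsilon'+\eta,\infty)$. For $L>0$ and $x\in X_k$, define
$$
g_k(x)=\chi\Big(\big|(y_x-q_{k,x})(t_{k-1}(x))\big|\Big)\exp\Big(-L\sum_{j<k}t_j(x)\Big).
$$
Since $g_k\le e^{-Lt_{k-1}}$, both $g_k(x)$ and $g_k(x)q_{k,x}$ extend continuously by zero to $X$. Set
$$
w_k(t)=e^{kLt}g_k(x),\qquad \hat y_x(t)=\frac{\sum_kw_k(t)\,q_{k,x}(t)}{\sum_kw_k(t)}. \tag{6}
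$$

Fix $x$ and $t\in I_m(x)$. By (5), the factor $\chi$ in $g_m$ equals one, so $w_m(t)>0$. Without the factors $\chi$, the ratio of the weights with indices $j+1$ and $j$ is $e^{L(t-t_j)}$. This ratio is at least one for $j<m$ and at most one for $j\ge m$. Consequently, whenever $g_k(x)>0$,
$$
w_k(t)\le w_m(t)\exp\big(-L\operatorname{dist}(t,[t_{k-1},t_k])\big). \tag{7}
$$

For such $k$, we have $|y_x-q_{k,x}|\le\varepsilon'+\eta$ at all finite times in $[t_{k-1},t_k]$. This follows from (5) if $I_k(x)$ is nonempty, and from the choice of $\chi$ otherwise. The functions $y_x-q$, with $x\in X$ and $q\in\bigcup_k Q_k$, are uniformly equicontinuous. Hence there is $\delta>0$, independent of $x$ and $L$, such that the bound $\varepsilon'+2\eta$ holds within distance $\delta$ of that interval. Applying (7) to the remaining terms of (6) gives
$$
|\hat y_x(t)-y_x(t)|\le\varepsilon'+2\eta+Ke^{-L\delta}(B_0+\|h\|_\infty).
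$$
For large $L$, the last term is at most $\eta$.

**Step 4: realization.** Take the latent space $\bigoplus_k\big(\mathbb R\times\mathcal T(\Omega_k)\big)$, with elements $z=(a_k,p_k)_k$, and define
$$
Az=(kLa_k,\ kLp_k+p_k')_k,\qquad \phi(x)=\big(g_k(x),\,g_k(x)q_{k,x}\big)_k,
$$
$$
Cz=\sum_kp_k(0),\qquad c^\top z=\sum_ka_k .
$$
This predictor has output (6). The matrix $A$ is diagonalizable, with eigenvalues $kL+i\omega$ for $\omega\in\Omega_k$. Subtracting $(K+1)L$ times the identity makes it Hurwitz and leaves the quotient unchanged. $\square$

**Convexity.** The convex selection of boundary values in [10] survives the division. For fixed $A$, $C$ and $c$, the codes $z$ that predict $y_x$ to accuracy $\varepsilon$ are those satisfying
$$
\big|Ce^{At}z-y_x(t)\,c^\top e^{At}z\big|\le\varepsilon\,c^\top e^{At}z,\qquad c^\top e^{At}z>0\qquad(t\ge0).
$$
They form a convex cone. On sampled data, this is one second-order cone feasibility problem per trajectory.

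**History.** Gluing local approximants by rational weights is classical in approximation theory [20]. The dominance mechanism in (7) is the one behind tropical dequantization [22]. It is also well known that the direction of a linear flow can have several equilibria; see [4] for an example in the Koopman setting.

## 4 Optimality among definable decoders

We now show that every definable predictor gives rise to a schedule. The following published results will be used.

- **(F1)** Every definable subset of $\mathbb R^k$ is the projection onto the first $k$ coordinates of a set $\{\xi\in\mathbb R^p:P(\xi,e^\xi)=0\}$. Here $P$ is a real polynomial and the exponential acts componentwise [24].
- **(F2)** In a definable family of sets, the number of connected components is bounded. The relative boundary of a definable subset of a nonempty definable set $Y$ has dimension less than $\dim Y$ [6, 24].
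- **(F3)** A Hausdorff limit of members of a definable family of nonempty compact sets of dimension at most $d$ is definable and has dimension at most $d$ [7]; see also [17].
- **(F4)** The expansion $\mathbb R_{\mathrm{an},\exp}$ of $\mathbb R_{\exp}$ by restricted analytic functions is o-minimal and has definable choice. Its definable functions of one variable are piecewise analytic [6, 8].
- **(F5)** Let $F\supset\mathbb C$ be a field, and let $\mathcal D(F)$ be its space of Kähler differentials over $\mathbb C$. Suppose that $\sum_kb_k\,du_k/u_k=dv$ in $\mathcal D(F)$, where the $b_k\in\mathbb C$ are linearly independent over $\mathbb Q$. Then every $u_k$ belongs to $\mathbb C$ [2, 21].

### 4.1 Definable sets and linear flows on tori

The first lemma says that a definable hypersurface cannot contain an arc of an irrational linear flow. For $d=1$, this amounts to Bianconi's theorem that no restriction of the sine to an interval is definable [3]. Step 2 of the proof is the argument of Ax [2].

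**Lemma 2.** *Let $\omega\in\mathbb R^d$ have rationally independent entries, let $\theta\in\mathbb T^d$, and let $Z\subset\mathbb R\times\mathbb T^d$ be definable with $\dim Z\le d$. Then every bounded interval contains only finitely many $s$ with $(s,\theta+s\omega)\in Z$.*

**Proof.** Suppose otherwise. We will show that $Z$ has nonempty interior in $\mathbb R\times\mathbb T^d$.

**Step 1: an algebraic variety.** Represent $Z$ as in (F1). By (F4), there are an open interval $J$ and an analytic map $\xi:J\to\mathbb R^p$ with $P(\xi,e^\xi)=0$ whose first $1+2d$ components are
$$
s,\qquad \cos(\theta_j+s\omega_j),\qquad \sin(\theta_j+s\omega_j).
$$
Modulo constants, the components of $\xi$ generate a finitely generated torsion-free abelian group. Choose real analytic functions $f_1,\dots,f_r$ representing a basis. They are rationally independent modulo constants, and $\xi=b+\Lambda f$ with $b\in\mathbb R^p$ and an integer matrix $\Lambda$.

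Let $\mathcal V\subset\mathbb R^r\times\mathbb R^r$ be the Zariski closure of the curve $(f,e^f)$, and denote the coordinates by $(\sigma,\rho)$. Since the curve is analytic, $\mathcal V$ is irreducible. Its function field embeds in the field $F$ of complex meromorphic functions on $J$.

Denote the first $1+2d$ components of $b+\Lambda\sigma$ by $s,u_j,v_j$. On $\mathcal V\cap\{\rho>0\}$ we have
$$
u_j^2+v_j^2=1,\qquad P\big(b+\Lambda\sigma,\ e^{b+\Lambda\log\rho}\big)=0. \tag{8}
$$
Indeed, these are Laurent polynomial identities that hold along the curve.

**Step 2: independent forms.** We claim that the real rational forms
$$
\alpha_k=d\sigma_k-\frac{d\rho_k}{\rho_k},\qquad \beta_j=u_j\,dv_j-v_j\,du_j-\omega_j\,ds,\qquad ds \tag{9}
$$
are linearly independent over the function field of $\mathcal V$. It suffices to prove that their images in $\mathcal D(F)$ are independent over $F$.

The images of $\alpha_k$ and $-i\beta_j$ are the forms $\gamma_g=dg-e^{-g}d(e^g)$ for $g=f_k$ and $g=i(\theta_j+s\omega_j)$. Separating real and imaginary parts shows that these $r+d$ functions $g$ are rationally independent modulo constants.

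The Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ on $\mathcal D(F)$ annihilates every $\gamma_g$. Suppose that $\sum_g c_g\gamma_g=0$ is a shortest nontrivial relation, with one coefficient equal to one. Applying the Lie derivative gives a shorter relation, so all $c_g$ are constants. Write $c_g=\sum_kn_{gk}b_k$ with integers $n_{gk}$ and rationally independent $b_k\in\mathbb C$. Then
$$
\sum_kb_k\frac{dU_k}{U_k}=d\Big(\sum_gc_gg\Big),\qquad U_k=\exp\Big(\sum_gn_{gk}g\Big).
$$
By (F5), each $U_k$ is constant. Rational independence forces all $n_{gk}$ to vanish, a contradiction.

Finally, the $F$-linear functional $a\,db\mapsto ab'$ annihilates each $\gamma_g$ and sends $ds$ to one. This proves the claim.

**Step 3: an open image.** The curve is Zariski dense in $\mathcal V$. It therefore contains a nonsingular point at which the forms (9) are independent on the tangent space. At this point, the map
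$$
(\sigma,\rho)\longmapsto\big(\sigma-\log\rho,\ s,\ (u,v)\big)\in\mathbb R^r\times\mathbb R\times\mathbb T^d
$$
is a submersion on $\mathcal V$, and its first component vanishes. Its image thus contains $\{0\}\times O$ for a nonempty open set $O\subset\mathbb R\times\mathbb T^d$. At the corresponding points of $\mathcal V$ we have $\log\rho=\sigma$, so (8) gives $O\subset Z$. This contradicts $\dim Z\le d$. $\square$

### 4.2 Occupation times

For a definable set $U\subset\mathbb R^N$ and $\delta>0$, let
$$
o_U(z)=\frac1\delta\int_0^\delta\mathbf 1_U(e^{As}z)\,ds .
$$
Let $\mathbb G(A)$ be the additive group generated by the imaginary parts of the eigenvalues of $A$. The next proof splits a linear flow into a definable part and a torus part, as is done for invariants of linear systems in [1]. The use of o-minimality for sigmoidal networks goes back to [16].

**Lemma 3.** *Given $A$, $U$, $\delta$ and $\eta>0$, there are an integer $K$ and a frequency set $\Omega\subset\mathbb G(A)$ with the following property. For every $z\in\mathbb R^N$, the half-line $[0,\infty)$ splits into at most $K$ intervals, possibly degenerate, on each of which $t\mapsto o_U(e^{At}z)$ is within $4\eta$ of a real trigonometric polynomial with frequencies in $\Omega$.*

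**Proof.** By the real Jordan form, $A=A_0+A_1$ with commuting summands, where $A_0$ has real spectrum and $A_1$ is diagonalizable with imaginary spectrum. Let $\omega_1,\dots,\omega_d$ be a basis of $\mathbb G(A)$. Then
$$
e^{At}=R(t\omega)e^{A_0t},
$$
where the entries of $R(\theta)$ are real polynomials in $\cos\theta_j$ and $\sin\theta_j$. Both $R$, as a map on the embedded torus, and $t\mapsto e^{A_0t}$ are definable.

Put $Y=[0,\delta]\times\mathbb T^d$. For $a\in\mathbb R^N$, define
$$
W_a=\{(s,\theta)\in Y:\ R(\theta)e^{A_0s}a\in U\},\qquad G_a(\theta)=\frac1\delta\int_0^\delta\mathbf 1_{W_a}(s,\theta+s\omega)\,ds .
$$
The family $(W_a)$ is definable, and
$$
o_U(e^{At}z)=G_{a(t)}(t\omega),\qquad a(t)=e^{A_0t}z. \tag{10}
$$

**Step 1: the family $(G_a)$ is uniformly equicontinuous.** Otherwise there are $a_n$ and points $\theta_n,\theta_n'$ with a common limit $\theta$ such that $|G_{a_n}(\theta_n)-G_{a_n}(\theta_n')|$ is bounded away from zero.

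Let $Z_n$ be the union of $\{0\}\times\mathbb T^d$ and the boundary of $W_{a_n}$ in $Y$. These sets belong to a definable family of nonempty compact sets, and they have dimension at most $d$ by (F2). After passing to a subsequence, they have a Hausdorff limit $Z$. By (F3) and Lemma 2, the point $(s,\theta+s\omega)$ lies outside $Z$ for all but finitely many $s\in[0,\delta]$.

For such an $s$, choose a connected neighborhood of this point in $Y$ at positive distance from $Z$. For large $n$, the neighborhood misses $Z_n$, so $\mathbf 1_{W_{a_n}}$ is constant on it. It also contains both $(s,\theta_n+s\omega)$ and $(s,\theta_n'+s\omega)$. Dominated convergence now gives $G_{a_n}(\theta_n)-G_{a_n}(\theta_n')\to0$, a contradiction.

**Step 2: bounded variation.** By (F2), there is $m_0$ such that the set $\{t:(s,\theta)\in W_{a(t)}\}$ has at most $m_0$ components, for all $z,s,\theta$. Its indicator has variation at most $2m_0$. By averaging, the function $t\mapsto G_{a(t)}(\theta)$ has variation at most $2m_0$ for each fixed $\theta$.

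**Step 3: the partition.** By Step 1, there is a finite set $\Theta\subset\mathbb T^d$ such that two functions of the family that differ by at most $\eta$ on $\Theta$ differ by at most $3\eta$ everywhere. Let $v(t)$ be the sum, over $\theta\in\Theta$, of the variations from Step 2 on $[0,t]$.

The sets $\{t:j\eta\le v(t)<(j+1)\eta\}$ are intervals, and at most $1+2m_0\#\Theta/\eta$ of them are nonempty. On each, $G_{a(t)}$ stays uniformly within $3\eta$ of one function $G_a$. By the Arzelà–Ascoli and Stone–Weierstrass theorems, there is a degree $m$ such that every $G_a$ is within $\eta$ of a trigonometric polynomial of degree $m$ on $\mathbb T^d$. The lemma follows from (10), with $\Omega=\{k\cdot\omega:k\in\mathbb Z^d,\ \|k\|_\infty\le m\}$. $\square$

### 4.3 The optimal error

We can now prove the main result.

**Theorem 2.** *For every continuous semiflow on a compact metric space and every continuous observable $h$,*
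$$
\inf_{\text{definable predictors}}\text{error}\;=\;\inf_{\text{fractional predictors}}\text{error}\;=\;\varepsilon_*(h),
$$
*where the infima run over all finite orders. More precisely, suppose that a definable predictor with matrix $A$ has error $\varepsilon$. Then, for every $\eta>0$, there is a fractional predictor with error at most $\varepsilon+\eta$ whose eigenvalues have negative real parts and imaginary parts in $\mathbb G(A)$.*

**Proof.** Fractional predictors are definable, and their infimal error is at most $\varepsilon_*(h)$ by Theorem 1. It therefore suffices to turn a definable predictor with error $\varepsilon$ into a schedule of accuracy $\varepsilon+3\eta$ with frequencies in $\mathbb G(A)$.

Compose $D$ with the nearest-point projection onto the ball of radius $\|h\|_\infty$. This does not increase the error. Next, round its values using a finite semialgebraic partition of the ball into sets of diameter at most $\eta$. We obtain a decoder $\sum_iv_i\mathbf 1_{U_i}$ with finitely many definable sets $U_i$ and error at most $\varepsilon+\eta$.

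Choose $\delta$ with $\mu(\delta)\le\eta$. Averaging over $[t,t+\delta]$ gives
$$
\Big|y_x(t)-\sum_iv_i\,o_{U_i}(e^{At}\phi(x))\Big|\le\varepsilon+2\eta .
$$
Apply Lemma 3 to each $U_i$, with tolerances so small that the total contribution to the error is at most $\eta$. The common refinement of the resulting partitions has a number of intervals bounded independently of $x$. On each interval, $y_x$ is within $\varepsilon+3\eta$ of an element of one fixed space $\mathcal T(\Omega)$, with $\Omega\subset\mathbb G(A)$. By continuity, this bound extends to the closure of each nondegenerate interval. These closures cover $[0,\infty)$, so we have a schedule. $\square$

The formula yields lower bounds that hold for all definable predictors at once.

**Corollary 1.** *Suppose that $X$ contains arbitrarily large finite sets in which any two distinct points satisfy*
$$
\limsup_{t\to\infty}|y_x(t)-y_{x'}(t)|\ge\Delta .
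$$
*Then every definable predictor has error at least $\Delta/2$.*

**Proof.** In a schedule of accuracy $\varepsilon$, the template on the unbounded piece has norm at most $\|h\|_\infty+\varepsilon$. These templates lie in a compact set. A sufficiently large finite set therefore contains two points whose templates are within $\eta$ of each other. Hence $\Delta\le2\varepsilon+\eta$ for every $\eta>0$, and Theorem 2 applies. $\square$

**Example (role of the arctangent).** O-minimality alone does not imply Theorem 2. Fix an irrational $\alpha\in(0,1)$. The Sturmian shift consists of the sequences
$$
\sigma_n=\mathbf 1_I(\beta+n\alpha\bmod1),
$$
where $I$ is $[0,\alpha)$ or $(0,\alpha]$. Take its suspension flow, with points $(\sigma,u)$, $0\le u<1$, and the continuous observable $h=4u(1-u)\sigma_0$.

Sequences with different $\beta\in[0,1)$ disagree at infinitely many positive indices. By Corollary 1, no definable predictor improves on the error $1/2$ of a constant.

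Now encode the angles $2\pi u$ and $2\pi(\beta+\alpha u)$ on two circles rotating at speeds $2\pi$ and $2\pi\alpha$, and store the choice of $I$ in a constant coordinate. Using the arctangent and case distinctions, a decoder recovers both angles. From them it obtains the fractional part of $u+t$ and the number $\beta+\alpha\lfloor u+t\rfloor\bmod1$. This discontinuous predictor has error zero, and its decoder is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.

The example also shows that continuous time is essential. In discrete time, a rotation and a semialgebraic decoder already produce $(\sigma_n)$.

## 5 Predictable systems

In this section $X\subset\mathbb R^n$.

### 5.1 A dynamical characterization

Let $X_\infty$ be the closure of the union of all omega-limit sets. We say that the trajectory of $x$ is *$\varepsilon$-shadowed* on $[a,b)$ if some $\xi\in X_\infty$ satisfies $|S_tx-S_{t-a}\xi|\le\varepsilon$ throughout that interval.

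**Theorem 3.** *The following statements are equivalent.*

1. *$\varepsilon_*(h)=0$ for $h(x)=x$.*
2. *$\varepsilon_*(h)=0$ for every continuous $h$.*
3. *The maps $S_t|_{X_\infty}$, $t\ge0$, are equicontinuous. Moreover, for each $\varepsilon>0$ there is $K$ such that every forward trajectory splits into at most $K$ pieces, each of which is $\varepsilon$-shadowed or has duration at most one.*

**Proof.** Clearly (2) implies (1).

Assume (1) and fix $\varepsilon>0$. By Lemma 1, there is a schedule of accuracy $\varepsilon$ for the state with all templates in a closed ball $Q$ of some $\mathcal T(\Omega)$. This ball is compact and translation invariant.

Let $\xi=\lim S_{\tau_j}x$ with $\tau_j\to\infty$, and let $q$ be the template on the unbounded piece of $x$. Any limit of the translates $q(\cdot+\tau_j)$ is within $\varepsilon$ of $t\mapsto S_t\xi$ on $[0,\infty)$. By compactness of $Q$, every $\xi\in X_\infty$ has such an approximant in $Q$. Since $\varepsilon$ is arbitrary, the trajectories in $X_\infty$ are totally bounded in the supremum norm. Their pointwise continuous dependence on $\xi$ is therefore uniform in time. This is equicontinuity.

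We next show that all sufficiently long pieces of the schedule are $3\varepsilon$-shadowed. Otherwise, after shifting time, there are $x_j\in X$, $q_j\in Q$ and $T_j\to\infty$ such that $|S_tx_j-q_j(t)|\le\varepsilon$ on $[0,T_j)$, but none of these pieces is $3\varepsilon$-shadowed. Pass to limits $x_j\to x$ and $q_j\to q$. Then $|S_tx-q(t)|\le\varepsilon$ for all $t\ge0$.

Choose $\tau_i\to\infty$ such that $q(\cdot+\tau_i)\to q$ uniformly and $S_{\tau_i}x\to\xi\in X_\infty$. It follows that $|S_t\xi-q(t)|\le\varepsilon$ for all $t\ge0$. Hence
$$
|S_tx_j-S_t\xi|\le2\varepsilon+\|q_j-q\|_\infty\quad\text{on }[0,T_j),
$$
a contradiction for large $j$. Cutting the remaining pieces into intervals of length at most one proves (3).

Finally, assume (3). On $X_\infty$, the metric $\sup_{t\ge0}|S_t\xi-S_t\xi'|$ induces the original topology. Each $S_t$ is a nonexpansive surjection of this compact metric space, and hence an isometry. The closure of the group they generate is compact and abelian. By the Peter–Weyl theorem, the continuous eigenfunctions with imaginary eigenvalues span a dense subspace of $C(X_\infty)$.

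Thus, for any $h$ and any tolerance, all outputs on $X_\infty$ are approximated by a single space $\mathcal T(\Omega)$. Uniform continuity of $h$ transfers this approximation to the shadowed pieces. Each other piece splits into boundedly many short intervals on which a constant suffices. This proves (2). $\square$

### 5.2 Order of the predictor

Let $X$ be forward invariant for a vector field $f$ that is $C^1$ near $X$.

**Assumption 1.** There are a finite union $M\subset X$ of hyperbolic equilibria and hyperbolic periodic orbits, and a continuous function $V:X\to\mathbb R$, such that $V$ is nonincreasing along trajectories and $V(S_1x)<V(x)$ for $x\notin M$.

For a flow on $X$, such a function exists whenever $M$ is the chain recurrent set [5]. Let $N(\varepsilon,h)$ be the least order of a fractional predictor with error at most $\varepsilon$, and put $\ell=\log(1/\varepsilon)$.

**Theorem 4.** *Under Assumption 1, the following bounds hold as $\varepsilon\to0$.*

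1. *If $f$ and $h$ are $C^r$ near $X$, with $r\ge1$ an integer, then $N(\varepsilon,h)=O(\varepsilon^{-1/r}\ell)$.*
2. *If $f$ and $h$ are analytic near $X$, then $N(\varepsilon,h)=O(\ell^2)$.*
3. *If they are analytic and $M$ consists of equilibria, then $N(\varepsilon,h)=O(\ell\log\ell)$.*

*The constants depend on the system, on $n_h$, and on a bound for $h$: its $C^r$ norm on a fixed neighborhood, or its supremum on a fixed complex neighborhood.*

**Proof.** By Theorem 1, it suffices to find a schedule of accuracy $O(\varepsilon)$ with $\sum_k\#\Omega_k$ of the stated size.

**Step 1: sojourns.** Hyperbolicity gives a neighborhood $O$ of $M$ and constants $C_1,c_1>0$ with the following standard property. If $S_tx\in O$ for $t\in[a,b)$, where $b\le\infty$, then some trajectory $\xi(t)$ in $M$ satisfies
$$
|S_tx-\xi(t)|\le C_1e^{-c_1\rho(t)},\qquad \rho(t)=\min(t-a,b-t). \tag{11}
$$
Near an equilibrium, this is the exponential estimate on the stable and unstable components. Near a cycle, apply that estimate to the Poincaré map and match the phase at the midpoint, or at infinity if $b=\infty$. The deviations of the return times from the period then sum geometrically.

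Choose an open neighborhood $O'$ of $M$ whose points remain in $O$ for unit time. On the compact set $X\setminus O'$, the function $V-V\circ S_1$ has a positive lower bound. Hence $S_jx\notin O'$ for only boundedly many integers $j\ge0$. Every trajectory therefore splits into at most $K_0$ pieces, each a unit interval or a sojourn in $O$.

Call the part of a sojourn where the right side of (11) is at most $\varepsilon$ its *core*. The complement of the cores consists of at most $K_0+1$ intervals, of total length $O(\ell)$.

**Step 2: the cores.** On a core, $y_x$ is within $O(\varepsilon)$ of $h(\xi(t))$. This function is constant, or periodic with one of finitely many periods. By Jackson's theorem, or by exponential decay of Fourier coefficients in the analytic case, one frequency set $\Omega_{\rm c}$ serves all cores. Its size is $O(\varepsilon^{-1/r})$, $O(\ell)$ and $1$ in the three cases, respectively.

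**Step 3: outside the cores.** We use at most $J$ Taylor polynomials of degree at most $m$.

In the first case, the derivatives of $y_x$ up to order $r$ are uniformly bounded. Intervals of length $\varepsilon^{1/r}$ give $J=O(\varepsilon^{-1/r}\ell)$ and $m=r-1$.

In the analytic case, $y_x$ extends holomorphically, with a uniform bound, to a disc of fixed radius around every $t\ge0$. On half that radius, degree $m=O(\ell)$ gives error $\varepsilon$. Thus $J=O(\ell)$.

In the third case, the discs grow during a sojourn. On a fixed complex ball about an equilibrium $\xi$, we have $|f(\zeta)|\le C_2|\zeta-\xi|$. By (11) and Grönwall's inequality along rays, the solution starting at $S_tx$ stays in this ball for complex times of modulus up to $(c_1\rho(t)-C_3)/C_2$. Combining this with the fixed radius gives a radius of at least $c_2(1+\rho(t))$. Outside the core, $\rho=O(\ell)$. Geometrically graded intervals therefore give $J=O(\log\ell)$, still with $m=O(\ell)$.

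**Step 4: the schedule.** For fixed $\varepsilon$, the Taylor coefficients and the lengths of these intervals are bounded uniformly in $x$. In a Taylor polynomial centered at $a$, replace $t-a$ by $\nu^{-1}\sin(\nu(t-a))$. For sufficiently small $\nu>0$, this changes it by at most $\varepsilon$ on its interval. The result has frequencies in $\Omega_\nu=\{0,\pm\nu,\dots,\pm m\nu\}$.

Take $J$ copies of $\Omega_\nu$ followed by $\Omega_{\rm c}$, and repeat this list $K_0+1$ times. This is a schedule of accuracy $O(\varepsilon)$ and total size $O(J(m+1)+\#\Omega_{\rm c})$. $\square$

In the worst case over observables, the first and third bounds are optimal up to a factor $\log^2N$, even if the eigenvalues are optimized for each observable. The lower bound uses only a short arc of one trajectory.

**Proposition 1.** *Suppose that $f(x_0)\ne0$ for some $x_0\in X$. For every small $\varepsilon$, some scalar $h$ in the unit ball of $C^r(\mathbb R^n)$ has $N(\varepsilon,h)\ge c_0\varepsilon^{-1/r}/\ell$. Likewise, given a bounded complex neighborhood of $X$, some real polynomial $h$ bounded by one there has $N(\varepsilon,h)\ge c_0\ell/\log\ell$. The constant $c_0>0$ does not depend on $\varepsilon$.*

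**Proof.** Some coordinate $\pi$ has nonvanishing time derivative along $S_tx_0$ for $0\le t\le\tau$. The nodes $u_j=\pi(S_{j\tau/m}x_0)$, $0\le j<m$, then satisfy $|u_j-u_k|\ge c_1|j-k|/m$.

Any values $\pm2\varepsilon$ at these nodes can be interpolated by disjoint bumps with $C^r$ norm $O(\varepsilon m^r)$. They can also be interpolated by a Lagrange polynomial bounded by $\varepsilon C_1^m$ on a fixed disc. Composing with $\pi$ gives $2^m$ admissible observables, with $m$ proportional to $\varepsilon^{-1/r}$ or to $\ell$, respectively.

Suppose that each has a fractional predictor of order at most $N$ and error at most $\varepsilon$. Since denominators are positive, the sequences $(Ce^{Aj\tau/m}\phi(x_0))_{j<m}$ realize all $2^m$ sign patterns. By the Cayley–Hamilton theorem, each satisfies a linear recurrence of order $N$. Its terms are thus fixed polynomials of degree at most $m$ in $N$ coefficients and $N$ initial values.

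Warren's theorem [23] states that $m$ real polynomials of degree at most $D$ in $k\le m$ variables have at most $(4eDm/k)^k$ strict sign patterns. Hence either $2N>m$ or $2^m\le(2em^2)^{2N}$. In both cases, $N\ge c_2m/\log m$. $\square$

## 6 Controlled systems

The predictors of [10] extend to systems $\dot x=f(x)+Hu$ through $\dot z=Az+Bu$. For multistable systems, this extension cannot be accurate on an infinite horizon, whatever the decoder.

**Proposition 2.** *Let $f$ be $C^1$, with asymptotically stable equilibria $x_-$ and $x_+$, and let $h$ be continuous. Suppose that an input with $|u|\le1$ steers $x_-$ into the basin of $x_+$. Then every predictor $\dot z=Az+Bu$, with arbitrary encoder and decoder, has error at least $|h(x_+)-h(x_-)|/2$ over all times and all measurable inputs with $|u|\le1$.*

**Proof.** Extending the steering input by zero gives an input $u_0$ on $[0,T_0]$ that ends as close to $x_+$ as desired. Fix $\eta\in(0,1)$. Consider the vectors $\int e^{-As}Bv(s)\,ds$, where $|v|\le\eta$ and $v$ has compact support outside $[0,T_0]$. They form a convex subset of the controllable subspace.

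No nonzero exponential polynomial is integrable on $\mathbb R$. Hence every nonzero linear functional on the controllable subspace is unbounded above on this convex set, which is therefore the whole subspace. We can thus choose $v$ so that $\int e^{-As}B(u_0+v)\,ds=0$.

Let $u_0+v$ be supported in $[-T,T]$, and start from $x_-$ at time $-T$. At time $T$, the latent state is the same as under zero input. Asymptotically stable equilibria are stable under small persistent inputs, so for small $\eta$ the true state ends near $x_+$. Under zero input it remains at $x_-$. One prediction must serve both cases, which gives the bound. $\square$

## 7 Examples

### 7.1 Damped Duffing oscillator

Consider the unforced system from [10],
$$
\dot x_1=x_2,\qquad \dot x_2=-0.5x_2-x_1(4x_1^2-1).
$$
Its three equilibria are hyperbolic, and $V=x_2^2/2+x_1^4-x_1^2/2$ satisfies $\dot V=-x_2^2/2$. Assumption 1 therefore holds on $X=\{V\le E\}$ for any $E\ge0$. By Theorem 4, fractional predictors of order $O(\ell\log\ell)$ predict the state to accuracy $\varepsilon$ for all time. This includes initial conditions on the boundary between the two basins.

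With a linear decoder, the error is at least $1/4$ for every order and every encoder. To see this, note that the outputs of such a predictor with finite error form a bounded subset of a finite-dimensional space of bounded functions. They are thus totally bounded. Now take $x_j=S_{-jT}x_0$ on an orbit from the saddle to $(1/2,0)$. For $i<j$, the trajectories of $x_i$ and $x_j$ are at distance $1/2-o(1)$ at time $(i+\tfrac12)T$, uniformly as $T\to\infty$. Two of their predictions are arbitrarily close, and the bound follows.

### 7.2 Van der Pol oscillator

For the other unforced system in [10],
$$
\dot x_1=2x_2,\qquad \dot x_2=-0.8x_1+2x_2-10x_1^2x_2,
$$
let $X$ be the closed region bounded by the limit cycle. The chain recurrent set consists of the cycle and the origin, both hyperbolic. Theorem 4 gives predictors of order $O(\ell^2)$ on all of $X$, including its recurrent part.

### 7.3 Degenerate dynamics

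If all trajectories have length at most $\Lambda$, constants give a schedule for the state with $O(1+\Lambda/\varepsilon)$ pieces. Theorem 1 then gives predictors of order $O(1/\varepsilon)$ with real eigenvalues.

This applies on compact forward-invariant sets of analytic gradient flows, whatever their critical sets [11]. It applies to scalar families $\dot x=f(x,p)$, $\dot p=0$ on such sets, so one predictor works across all bifurcations of the family. It also applies to the cycle of three equilibria of $\dot\theta=1-\cos3\theta$ on the circle.

### 7.4 Mixing and shear

Let $h$ be scalar. If the semiflow is topologically mixing, Baire's theorem gives a point of $X^m$ whose omega-limit set is all of $X^m$, for every $m$. Corollary 1 yields
$$
\varepsilon_*(h)=\tfrac12\big(\max h-\min h\big),
$$
so no definable predictor is better than a constant.

The same holds for the *undamped* Duffing oscillator on $\{V\le E\}$, $E>0$, with $h=x_1$. The period is an analytic nonconstant function of positive energy. Hence there are infinitely many orbits near the outer level with pairwise incommensurate periods, and Corollary 1 applies to them.

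## 8 Conclusion

For continuous-time dynamics on a compact space, we determined the infimal infinite-horizon error of linear predictors with decoders definable in the real exponential field. Such predictors reproduce almost periodic motion interrupted by boundedly many transitions, and nothing more. The free eigenvalues and boundary functions of [10], followed by one division, come arbitrarily close to this optimum.

The results concern existence and order. They give no bound on the conditioning of the encoder or on the amount of data needed to learn it. It also remains open whether the order $O(\log^2(1/\varepsilon))$ can be lowered in the presence of limit cycles.
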